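# Limits of Co-Design in Event-Triggered Extremum Seeking: A Half-Rank Threshold for the Average System

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how far communication in event-triggered extremum seeking can be reduced with a constant gain and a static quadratic trigger. The setting is the average system in fixed dimension $n$, with a constant unknown Hessian in a positive definite polytope whose curvature varies by a factor $\kappa\ge4$. The cost is the worst-case long-run number of transmissions per guaranteed time constant. For triggering thresholds below one, every symmetric gain costs at least order $\kappa$, and so does every solution of the existing LMI co-design. For two vertices that differ by a matrix of rank at most $n/2$, a nonsymmetric gain lowers the cost to $\mathcal O(\sqrt\kappa\ln\kappa)$, and to $\mathcal O(\sqrt\kappa)$ if the rank is at most $n/3$. For thresholds at most a fixed constant below one, both the square root and the rank $n/2$ are optimal: order $\sqrt\kappa$ is always necessary, and order $\kappa$ is necessary once one vertex exceeds another by the factor $\kappa$ in more than half of the directions. For $n=2$ and two vertices differing by rank one, designs certified by Hessian-dependent quadratic Lyapunov functions have optimal cost $\kappa^{3/4}$, up to a logarithm.

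## I. INTRODUCTION

Extremum seeking (ES) locates the optimum of an unknown map by probing its input and feeding back a gradient estimate [2]. Event-triggered control refreshes a feedback signal only when the held value has become too inaccurate [3]. The two have been combined for gradient and Newton schemes [4], [5]. Recent work analyzes the dithered loop directly, with a scalar gain and an offset in the trigger [6].

Prior information on the Hessian can be described by a polytope and used in linear matrix inequalities (LMIs) [7]. On this basis, Luo, Coutinho, Rodrigues, Oliveira and Krstic [1] synthesize the gain and the event-triggering mechanism (ETM) together. Their numerical study indicates that full gains outperform diagonal ones, which they relate to the coupling in the Hessian, and that better knowledge of the curvature saves transmissions. Their condition is sufficient only, so it leaves open how large these two benefits can be.

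This paper gives lower bounds and matching constructions for the average system of [1]. For two-vertex polytopes with uncertainty of rank at most $n/2$, the same architecture achieves a quadratic improvement, up to a logarithm, over every solution of the LMI. This happens even when all Hessians are diagonal, because a nonsymmetric gain can store momentum in the directions of known curvature. For thresholds at most a fixed constant below one, no larger improvement in the exponent is possible. Under the same restriction, the improvement disappears when more than half of the directions share the full uncertainty.

Several ingredients are known. Acceleration by momentum is due to Polyak [8], and our gain reproduces the Hessian-damped dynamics of [9]. Nonsymmetric drifts accelerate diffusions [10], and momentum flows have been sampled with state-dependent triggers [11]. Gain-margin theory [12] yields square-root lower bounds for time-invariant and periodic iterations [13], [14], and we adapt that argument. The bounds in [15] treat iterations that store a whole number of copies of the state.

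Those lower bounds do not cover state-dependent sampling, and they do not say how many directions momentum requires. To our knowledge, the half-rank threshold, the exponent $3/4$, and the attainment of the square root with the ETM of [1] are new.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced norm. The eigenvalues of a matrix with real spectrum are $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$. The symbols $\succ$ and $\succeq$ refer to the order on symmetric matrices, and $\otimes$ is the Kronecker product.

## II. PROBLEM FORMULATION

### A. Average Closed-Loop System

Consider the map $Q^*+\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$. The Hessian is constant and unknown, and it belongs to $\mathcal H=\mathrm{co}\{H_1,\dots,H_N\}$, where each $H_i\succ0$ is $n\times n$. A *design* consists of a real gain $K$ and weights $Q_G,Q_e\succ0$. Write
$$A=-HK,\qquad \|x\|_G^2=x^\top Q_Gx,\qquad \|x\|_e^2=x^\top Q_ex .$$
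In the original time scale, the average gradient estimate $g=H\tilde\theta_{\rm av}$ of [1] satisfies
$$\dot g(t)=-Ag(t_k),\qquad e(t)=g(t_k)-g(t),\qquad t\in[t_k,t_{k+1}), \tag{1}$$
$$t_0=0,\qquad t_{k+1}=\inf\{t>t_k:\ \|e(t)\|_e>\|g(t)\|_G\}. \tag{2}$$
All results concern (1)–(2), on which the co-design of [1] is posed. No claim is made about the dithered loop.

The *threshold* of a design is $\sigma=\max_{x\ne0}\|x\|_G/\|x\|_e$. Suppose that $\sigma<1$ and $A$ is nonsingular. For $g\neq0$, the function $s\|Ag\|_e-\|g-sAg\|_G$ increases in $s$ with slope at least $(1-\sigma)\|Ag\|_e$. Its unique zero $\tau(g)$ is the length of the hold that starts at $g$. Since $\tau$ is positive, continuous and invariant under scaling of $g$, Zeno behavior cannot occur. The triangle inequality gives
$$(1-\sigma)\|g-sAg\|_e\le\|g\|_e\le(1+\sigma)\|g-sAg\|_e,\qquad 0\le s\le\tau(g). \tag{3}$$

### B. Communication Cost and Classes of Designs

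A design is *admissible* with decay rate $\eta>0$ if $\sigma<1$ and $e^{\eta t}g(t)$ is bounded for every $H\in\mathcal H$ and every $g(0)$. This forces $A$ to be nonsingular. The transmission rate is
$$R=\sup_{H\in\mathcal H,\ g(0)\ne0}\ \limsup_{k\to\infty}\frac{k}{t_k},$$
the worst-case reciprocal of the average inter-sample time studied in [16]. The *cost* is $R/\eta$. Scaling $K$ rescales time, so any prescribed decay rate can be obtained at the same cost.

A design is *certified* if, for each $H\in\mathcal H$, some $P=P(H)\succ0$ satisfies
$$\begin{bmatrix}-A^\top P-PA+2\eta P+Q_G&-PA\\-A^\top P&-Q_e\end{bmatrix}\prec0 . \tag{4}$$
It is an *LMI design* if one $P$ serves all of $\mathcal H$. After a change of variables, the LMI designs are exactly the solutions of [1, Lemma 1].

Evaluating the quadratic form (4) at $(g,-g)$ gives $\sigma<1$. Evaluating it at $(g(t),e(t))$ gives $\dot V\le-2\eta V$ for $V=g^\top Pg$. Certified designs are therefore admissible.

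### C. Measures of Curvature Uncertainty

Define the largest and the median curvature ratios by
$$\kappa=\max_{i,j}\lambda_1(H_i^{-1}H_j),\qquad \kappa_{\rm med}=\max_{i,j}\lambda_{\lfloor n/2\rfloor+1}(H_i^{-1}H_j).$$
Let $\bar\kappa$ be the least number for which some $W\succ0$ satisfies $W\preceq H_i\preceq\bar\kappa W$ for all $i$. Then $\kappa\le\bar\kappa\le N\kappa$, where the second bound follows from $W=\sum_jH_j/(N\kappa)$. For $N=2$, simultaneous diagonalization gives $\bar\kappa=\kappa$.

The *uncertainty rank* $r$ is the codimension of
$$\mathcal U=\{v:\ H_1v=\dots=H_Nv\}.$$
For two vertices, $r=\operatorname{rank}(H_2-H_1)$.

**Assumption 1.** Throughout, $\kappa\ge4$.

## III. LOWER BOUNDS AND MATCHING CO-DESIGNS

We first relate the cost to the spectrum of $A$. We then derive the lower bounds, and finally construct designs that match them.

### A. From Transmissions to Eigenvalues

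An ETM may mix very short and very long holds. The following lemma shows that the cost nevertheless confines the eigenvalues.

**Lemma 1.** *Consider an admissible design, and let $\lambda$ be an eigenvalue of $A$ for some $H\in\mathcal H$.*

*(a) If $\lambda$ is real, then $\eta/2\le\lambda\le R/2$.*

*(b) If the design is certified, then $\operatorname{Re}\lambda\ge\eta$ and $|\lambda|\le3\sigma R$.*

*(c) In all cases, $\operatorname{Re}\lambda\ge\eta/\Lambda$ and $|\lambda|\le\Lambda R$, where $\Lambda=16/(1-\sigma)$.*

**Proof.** We have $\operatorname{Re}\lambda>0$, since otherwise $|1-s\lambda|\ge1$ for all $s\geq0$ and the corresponding mode does not decay. For a certified design, the upper left block of (4) gives $\operatorname{Re}\lambda\ge\eta$.

Let $\lambda$ be real, and start on an eigenvector. All holds have the same length $\tau$, and $x=\tau\lambda$ satisfies $x\le\sigma|1-x|$. Hence $x\le\min\{\sigma,1/2\}$. Now $R\ge\lambda/x$ and $\eta\tau\le-\ln(1-x)\le2x$. This proves (a), and also (b) and (c) for real eigenvalues.

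Otherwise, conjugating if necessary, write $\lambda=|\lambda|e^{-i\psi}$ with $0<\psi<\pi/2$. Identify a real invariant plane with $\mathbb C$, so that $A$ acts as multiplication by $\lambda$. Holding for time $s$ multiplies the state by
$$1-s\lambda=m(\vartheta)e^{i\vartheta},\qquad m(\vartheta)=\frac{\sin\psi}{\sin(\psi+\vartheta)},$$
where $\vartheta\in[0,\pi-\psi)$ increases with $s$.

*Part (b).* Use the inner product defined by $P$, and put $u=Ag$. Since $V$ does not increase during a hold,
$$\tau(g)\le\frac{\langle A^{-1}u,u\rangle}{\langle u,u\rangle}\le\frac{2\operatorname{Re}\lambda}{|\lambda|^2}.$$
The last expression is the trace of $A^{-1}$ on the plane. It bounds the Rayleigh quotient because the symmetric part of $A^{-1}$ is positive definite. Thus each hold has $m\le1$, and
$$\tau|\lambda|=|1-me^{i\vartheta}|\le-\ln m+\vartheta .$$
Summing, $|\lambda|t_k$ is at most the decrease in the logarithm of the modulus plus the total winding angle. Measuring these two quantities in the geometry of $Q_e$ changes them by amounts bounded independently of $k$. In that geometry, one hold contributes at most $\ln(1+\sigma)+\arcsin\sigma\le3\sigma$. Hence $|\lambda|t_k\le3\sigma k+\mathcal O(1)$, which proves (b).

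*Part (c).* We select a trajectory using the monotone-envelope idea for circle maps [17]. Let $\vartheta(x)$ be the angle swept by the full hold from $e^{ix}$, and put
$$\Phi(x)=x+\vartheta(x),\qquad \mathcal D=\{x:\ \Phi(y)\ge\Phi(x)\text{ for all }y\ge x\}.$$
The set $\mathcal D$ is closed and $2\pi$-periodic. It contains the largest preimage under $\Phi$ of every real number, so it contains orbits of every finite length. By compactness modulo $2\pi$, it contains an infinite forward orbit.

Take $x$ on this orbit, with $g=e^{ix}$, $\vartheta=\vartheta(x)$ and $m=m(\vartheta)$. Since $\Phi(x+\vartheta/2)\ge\Phi(x)$, the angle $\vartheta$ can also be swept by two consecutive holds of angle $\vartheta/2$, neither of which passes its triggering time. By (3), these two holds end at a point of $Q_e$-norm at least $\|g\|_e/4$. The single hold ends on the same ray, with $Q_e$-norm at most $\|g\|_e/(1-\sigma)$. Since $1/m(\cdot)$ is concave and $m(0)=1$,
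$$\frac{(1+m)^2}{4m}\le\frac{m}{m(\vartheta/2)^2}\le\frac4{1-\sigma}.$$
Thus $m+2+1/m\le\Lambda$ at every step of the orbit.

It follows that $\tau|\lambda|\le1+m\le\Lambda$, so $R\ge|\lambda|/\Lambda$. Moreover, $m\ge1-\tau\operatorname{Re}\lambda$ gives
$$-\ln m\le(1-m)/m\le\Lambda\tau\operatorname{Re}\lambda .$$
Summing along the orbit yields $\eta\le\Lambda\operatorname{Re}\lambda$. ∎

Let $a=\min\operatorname{Re}\lambda$ and $b=\max|\lambda|$, taken over all eigenvalues of $A$ and all $H\in\mathcal H$. Lemma 1 gives
$$\frac R\eta\ge\gamma\,\frac ba,\qquad \gamma=\begin{cases}1/3&\text{for certified designs},\\ (1-\sigma)^2/256&\text{for other admissible designs}.\end{cases} \tag{5}$$

**Remark 1.** Some restriction on the threshold is needed for any lower bound. For $n=1$ and arbitrary $\sigma>0$, each hold divides $g$ by $1+\sigma$. The cost is then $\kappa/\ln(1+\sigma)$, which tends to zero as $\sigma\to\infty$.

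### B. Lower Bounds for Every Polytope

**Theorem 1.** *The cost of an admissible design satisfies the following bounds.*

*(i) If $K$ is symmetric, in particular diagonal, then $R/\eta\ge\bar\kappa$.*

*(ii) For an LMI design, $R/\eta\ge\kappa/(3n)$. If moreover $H_2=\kappa H_1$, then $R/\eta\ge\kappa^{3/2}/6$.*

*(iii) For a certified design with $n=2$, $R/\eta\ge\kappa^{3/4}/17$.*

*(iv) In all cases, $R/\eta\ge\gamma\sqrt\kappa/6$, with $\gamma$ as in (5).*

**Proof.** Number the vertices so that $\kappa$ is an eigenvalue of $H_1^{-1}H_2$, and put $A_i=-H_iK$.

*(i)* The eigenvalues of $A_i$ are real. Lemma 1(a) gives $K\prec0$ and $\frac\eta2(-K)^{-1}\preceq H_i\preceq\frac R2(-K)^{-1}$ for every $i$. The claim follows from the definition of $\bar\kappa$.

*(ii)* In the inner product of the common $P$, we have $\langle x,A_ix\rangle\ge\eta\langle x,x\rangle$. There is a real unit vector $v$ with $A_2v=\kappa A_1v$. Completing $v$ to an orthonormal basis gives
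$$nb\ge\operatorname{tr}A_2\ge\langle v,A_2v\rangle\ge\kappa\eta .$$
Lemma 1(b) now gives the first bound.

If $H_2=\kappa H_1$, then $b\ge\kappa\eta$. Put $X=PA_1+A_1^\top P$. Evaluating (4) for $A_1$ at $(g,0)$ gives $Q_G\prec X$. Evaluating it for $A_2$ at $(g,-2g)$ gives $4Q_e\succ\kappa X$. Hence $\sigma\le2/\sqrt\kappa$, and $R\ge b/(3\sigma)$ gives the second bound.

*(iii)* Fix $H\in\mathcal H$ and a real vector $e$. Put $\omega=\sqrt{\det A}$ and $g=-(i\omega I+A)^{-1}Ae$. Then $-A(g+e)=i\omega g$, so the Hermitian form of (4) gives $\|g\|_G\le\|e\|_e$. By the Cayley–Hamilton theorem, $g=(i\omega I-A)e/\operatorname{tr}A$. Retaining only the imaginary part of $g$, we obtain
$$\sigma\le\frac{\operatorname{tr}A}{\sqrt{\det A}}. \tag{6}$$
By homogeneity, (6) applies to $A_1+xA_2$ for every $x>0$.

Rescale time so that $\eta=1$, and put $d=\det A_1\ge1$. Then $\operatorname{tr}A_1=d\operatorname{tr}A_1^{-1}\le2d$, so
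$$\operatorname{tr}(A_1+xA_2)\le2d+2bx,\qquad \det(A_1+xA_2)\ge d\kappa x .$$
Taking $x=1$ gives $4b^2\ge\kappa$. Taking $x=d/b$ in (6) gives $\sigma\le4\sqrt{b/\kappa}$. Therefore
$$R\ge\frac b{3\sigma}\ge\frac{\sqrt{b\kappa}}{12}\ge\frac{\kappa^{3/4}}{17}.$$

*(iv)* We combine the conformal map of gain-margin theory [12]–[14] with the maximum principle for the spectral radius [18], which we derive from traces.

The polynomial $1-z+z^2$ has modulus at most one on the right half of the unit disk. Indeed, its modulus is $|2\cos\phi-1|$ at $z=e^{i\phi}$, and its squared modulus is $1-y^2+y^4$ at $z=iy$. Let $f(s)$ be this polynomial evaluated at $z=(s-a)/b$. The set $\Omega=\{s:|f(s)|>1\}$ contains no eigenvalue of any $A$, and $f(0)>1+a/b$.

For $s\in\Omega$, define $Z(s)=(A_2-sI)(A_1-sI)^{-1}$. This matrix has no eigenvalue $-x\le0$, since otherwise $s$ would be an eigenvalue of $(A_2+xA_1)/(1+x)$. With the principal square root,
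$$Y(s)=(Z^{1/2}-I)(Z^{1/2}+I)^{-1}$$
is therefore holomorphic on $\Omega$. Its spectral radius is below one, and $Y(s)=\mathcal O(1/s)$ at infinity.

For each $j\ge1$, the function $\operatorname{tr}[(fY^2)^j]$ is holomorphic on $\Omega\cup\{\infty\}$. For small $\delta>0$, the maximum principle on $\{|f|\ge1+\delta\}$ bounds its modulus at $s=0$ by $n(1+\delta)^j$. Take $j$th roots, then the limit superior in $j$, and then let $\delta\to0$. This shows that $f(0)Y(0)^2$ has spectral radius at most one.

Since $Z(0)=H_2H_1^{-1}$ has the eigenvalue $\kappa$,
$$1+\frac ab\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2 .$$
Hence $\sqrt\kappa\le2+4b/a\le6b/a$, and (5) completes the proof. ∎

### C. The Half-Rank Obstruction

**Theorem 2.** *There is a constant $c_n>0$, depending only on $n$, such that every admissible design satisfies*
$$R/\eta\ \ge\ c_n\,\gamma\,\kappa_{\rm med},$$
*with $\gamma$ as in (5).*

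The proof follows the eigenvalues along a segment of the polytope, on a logarithmic scale, in the spirit of Newton-polygon estimates for roots [19]. Stability forces their moduli to move at speeds that are multiples of $1/2$. If the speeds add up to more than $n/2$, one of them is at least $1$. A convexity argument then allows the progress of different eigenvalues to be added.

**Proof.** Here $\mathcal O(1)$ denotes a quantity bounded in terms of $n$ alone. Number the vertices so that more than $n/2$ of the eigenvalues $h_j$ of $H_1^{-1}H_2$ are at least $\kappa_{\rm med}$, and put $A_i=-H_iK$.

*Step 1: polynomials that track the moduli.* For $0<x\le1$, list the eigenvalues $\mu_1(x),\dots,\mu_n(x)$ of $A_1+xA_2$ by nonincreasing modulus, keeping conjugate pairs adjacent. They have positive real parts, and their moduli lie in $[a,2b]$. Define
$$\Pi_k=|\mu_1\cdots\mu_k|,\qquad \det(sI+A_1+xA_2)=\sum_{k=0}^np_k(x)s^{n-k},$$
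$$E_k=p_k^2+p_{k-1}p_{k+1},$$
with $\Pi_0=1$ and $p_{-1}=p_{n+1}=0$. Each $E_k$ is a polynomial in $x$ of degree at most $2n$. We claim that
$$\Pi_k^2\le E_k\le2\cdot4^n\,\Pi_k^2 . \tag{7}$$

The upper bound follows from $p_k\le2^n\Pi_k$ and $\Pi_{k-1}\Pi_{k+1}\le\Pi_k^2$. For the lower bound, note that the real linear and quadratic factors of $\prod_j(s+\mu_j)$ have positive coefficients. If the first $k$ eigenvalues do not split a conjugate pair, it follows that $p_k\ge\Pi_k$. Otherwise neither $k-1$ nor $k+1$ splits a pair, and $p_{k-1}p_{k+1}\ge\Pi_{k-1}\Pi_{k+1}=\Pi_k^2$. This proves (7).

*Step 2: piecewise linear approximation.* Factor $E_k(x)=\alpha_k\prod_z(x-z)$, and define
$$L_k(\xi)=\ln|\alpha_k|+\sum_z\max\{\xi,\ln|z|\}.$$
This function is convex, and its slope $d_k(\xi)$ is an integer between $0$ and $2n$.

From the interval $[-\ln\kappa_{\rm med},0]$, delete all points at distance less than $\ln2$ from some $\ln|z|$, where $z$ ranges over the nonzero roots of $E_1,\dots,E_n$. The deleted set has length $\mathcal O(1)$. If nothing remains, then $\kappa_{\rm med}=\mathcal O(1)$, and the theorem follows from $b\ge a$. Otherwise the remainder consists of closed intervals $J_1<\dots<J_q$, with $q\le2n^2+1$.

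On each $J_j$, every $d_k$ is constant and $\ln E_k(e^\xi)=L_k(\xi)+\mathcal O(1)$. By (7),
$$\ln|\mu_k(e^\xi)|=\tfrac12\big(L_k(\xi)-L_{k-1}(\xi)\big)+\mathcal O(1),\qquad \xi\in J_1\cup\dots\cup J_q . \tag{8}$$

*Step 3: a path of speed one.* We have $E_0=1$ and
$$E_n(x)=(\det A_1)^2\prod_j(1+xh_j)^2 .$$
Hence $d_0=0$ and $d_n>n$ on every $J_j$. Let $k_j$ be the least $k$ with $d_k>k$ on $J_j$. Since the slopes are integers,
$$d_{k_j}-d_{k_j-1}\ge(k_j+1)-(k_j-1)=2 .$$
By (8), $\ln|\mu_{k_j}|$ increases across $J_j$ by at least $|J_j|-\mathcal O(1)$.

Across the gap between $J_j$ and $J_{j+1}$, it changes by $\mathcal O(1)$, again by (8) and the bound on the slopes. Since every $d_k$ is nondecreasing, $k_{j+1}\le k_j$. Passing from $\mu_{k_j}$ to $\mu_{k_{j+1}}$ at the left end of $J_{j+1}$ therefore cannot decrease the modulus. Adding these changes gives
$$\ln\frac{2b}{a}\ge\sum_j|J_j|-\mathcal O(1)=\ln\kappa_{\rm med}-\mathcal O(1).$$
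The theorem follows from (5). ∎

### D. Co-Designs Attaining the Bounds

**Theorem 3.** *There is an absolute constant $C$ such that the following designs exist, each with $\sigma\le1/2$.*

*(i) For any $r$: a certified design with symmetric gain and $R/\eta\le9\bar\kappa$.*

*(ii) If $r\le n/2$: an LMI design with $R/\eta\le94\bar\kappa$.*

*(iii) If $r\le n/2$: an admissible design with $R/\eta\le Cr\sqrt{\bar\kappa}\,\ln\bar\kappa$.*

*(iv) If $r\le n/2$: a certified design with $R/\eta\le Cr\,\bar\kappa^{3/4}\ln\bar\kappa$.*

*(v) If $r\le n/3$: an admissible design with $R/\eta\le42\sqrt{\bar\kappa}$.*

**Proof.** Put $\varepsilon=\bar\kappa^{-1/2}\le1/2$. For nonsingular $T$, replace $g$ by $T^\top g$ and $H$ by $T^\top HT$, and apply $X\mapsto T^{-1}XT^{-\top}$ to $K,Q_G,Q_e$ and $P$. This preserves the threshold, the cost and each class of designs.

*(i)* Choose coordinates in which $\varepsilon^2I\preceq H\preceq I$. Take $K=-I$, $Q_e=I$ and $Q_G=I/4$. Then (4) holds with $P=H^{-1}$ and $\eta=\varepsilon^2/3$. At an event, $2\tau\|Ag\|\ge\|g\|-\tau\|Ag\|$. Hence $\tau\ge1/3$ and $R\le3$.

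*Common construction for (ii)–(v).* The orthogonal complement of $\mathcal U$ with respect to $H_i$ does not depend on $i$. We can therefore choose coordinates in which every $H\in\mathcal H$ has the form
$$H=\operatorname{diag}(S,I_{n-r}),\qquad \varepsilon^2I_r\preceq S\preceq I_r .$$
For a matrix $B$ of size two or three, specified below, set
$$K=-\operatorname{diag}(B\otimes I_r,\ I),\qquad F=-\operatorname{diag}(\varepsilon^2I_r,I_{n-r})\,K,$$
$$Q_e=I,\qquad Q_G=c^2F^\top F,\qquad \sigma=c\|F\|\le\tfrac12 .$$
The trigger thus compares the error with the drift that the least curved map would produce in time $c$.

Note that $\|Fg\|\le\|Ag\|$. The event equation $\tau\|Ag\|=c\|F(g-\tau Ag)\|$ gives
$$\frac{2c}3\,\frac{\|Fg\|}{\|Ag\|}\le\tau(g)\le2c\,\frac{\|Fg\|}{\|Ag\|}\le2c. \tag{9}$$

Fix $H$. Diagonalize $S$, applying the same orthogonal matrix to each group of $r$ coordinates on which $B\otimes I_r$ acts. This leaves the design unchanged and splits $A$ into $r$ blocks
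$$A_h=\operatorname{diag}(h,1,\dots,1)\,B,\qquad h\in[\varepsilon^2,1],$$
and possibly an identity block. The corresponding blocks of $F$ are $A_{\varepsilon^2}$ and the identity. Within each block, $Fg$ and $Ag$ can differ only in their first entry. The blocks interact only through the transmission times.

*(ii)* Take $B=\frac13\begin{bmatrix}2&1\\1&2\end{bmatrix}$, $c=1/4$ and $P=-K$. The symmetric matrix $X=PA=PHP$ satisfies $\varepsilon^2P/3\preceq X\preceq I$ and $Q_G\preceq X/16$. For $\eta=\varepsilon^2/7$ it follows that $2X-X^2-Q_G-2\eta P\succ0$, which is (4) by the Schur complement.

Each $A_h$ has two distinct eigenvalues in $(0,1]$. Since all holds are at most $1/2$ and $t_k\to\infty$, every nonzero block of $Ag(t_k)$ converges in direction to an eigenvector $u$. The second row of $A_h$ gives $u_1=(3\lambda-2)u_2$, so $\|u\|\le\sqrt5\,|u_2|$. By (9), $R\le6\sqrt5$, and the cost is at most $94\bar\kappa$.

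*(iii)* Take
$$B=\begin{bmatrix}1&1\\ \varepsilon-1&\varepsilon\end{bmatrix},\qquad 0<c\le\tfrac14 . \tag{10}$$
Here $\|B\|\le2$. The block $A_h$ has determinant $h$ and trace $h+\varepsilon\le(1+\varepsilon)\sqrt h$. Its eigenvalues $\lambda,\bar\lambda$ therefore satisfy $|\lambda|=\sqrt h$ and $|\operatorname{Im}\lambda|\ge\sqrt h/2$. For $0\le s\le1$,
$$|1-s\lambda|^2=1-(h+\varepsilon)s+hs^2\le e^{-\varepsilon s}. \tag{11}$$
By (9) and (11), the design is admissible with $\eta=\varepsilon/2$.

To count events, put $w=Fg$. In each block, $u=A_hg$ satisfies $|u_2|\le\|Fg\|$, and the second row of (10) gives $|u_1|\le2\|Fu\|+|u_2|$. Combining the blocks, during the hold from $t_k$ we have
$$\|Ag(t_k)\|\le2\|\dot w\|+2\|w(t_k)\| .$$
On that hold, $(t_{k+1}-t_k)\|Ag(t_k)\|=c\|w(t_{k+1})\|$ and $\|w(t)\|\le\frac32\|w(t_{k+1})\|$. Consequently,
$$c\le3\int_{t_k}^{t_{k+1}}\Big(1+\frac{\|\dot w\|}{\|w\|}\Big)dt . \tag{12}$$
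The ratio $\|\dot w\|/\|w\|$ is at most the sum of the same ratios over the nonzero blocks. The identity block contributes at most $2$.

The block $A_h$ has the eigenvector $(h,\lambda-h)$. Its real and imaginary parts form a matrix with squared Frobenius norm at most $2h$ and determinant of modulus at least $h^{3/2}/2$. This matrix has condition number at most $4/\varepsilon$. Similarly, $A_{\varepsilon^2}$ has condition number at most $3/\varepsilon^2$.

The corresponding block of $w$ can thus be written as $M\zeta$. Here $M:\mathbb C\to\mathbb R^2$ is real-linear with condition number at most $D=12/\varepsilon^3$, and $\dot\zeta=-\lambda\zeta(t_k)$. Since holds are at most $1/2$, we have $|\dot\zeta/\zeta|\le2$. The argument $\phi$ of $\zeta$ is monotone. Measuring it from the direction least stretched by $M$, we get
$$\frac{\|M\dot\zeta\|}{\|M\zeta\|}\le2+|\dot\phi|\min\Big\{D,\frac1{|\sin\phi|}\Big\}.$$
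The minimum has mean at most $1+\ln D$ over a period in $\phi$. The long-run time average of the right side is therefore at most $4+2\ln D$. Summing (12) gives
$$R\le\frac3c\big(3+r(4+2\ln D)\big). \tag{13}$$
The choice $c=1/4$ proves (iii).

*(iv)* Use (10) with $c=\sqrt\varepsilon/21$, and let $\eta=\varepsilon/4$. The bounded real lemma [20] states that (4) has a solution $P\succ0$ if all eigenvalues of $A$ have real part greater than $\eta$ and
$$\sup_{\operatorname{Re}s=-\eta}\big\|Q_G^{1/2}(sI+A)^{-1}AQ_e^{-1/2}\big\|<1. \tag{14}$$
The eigenvalue condition holds because $\operatorname{Re}\lambda=(h+\varepsilon)/2$. Since $\|Fx\|\le\|Ax\|$, it suffices to show $c\|A(sI+A)^{-1}A\|\le20/21$ on each block. This is immediate on the identity block.

With $p=h+\varepsilon$, the Cayley–Hamilton theorem gives
$$A_h(sI+A_h)^{-1}A_h=\frac{(ps+h)A_h-hsI}{(s+\lambda)(s+\bar\lambda)} .$$
The numerator has norm at most $3p|s|+2h$. On $\operatorname{Re}s=-\varepsilon/4$, both factors of the denominator have real part at least $p/4$. The larger of the two has modulus at least $\max\{|s|,\sqrt h/2\}$. The norm of the quotient is thus at most
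$$12+16\sqrt h/p\le12+8/\sqrt\varepsilon\le20/\sqrt\varepsilon .$$
So (14) holds for every $H$, and (13) gives the stated cost.

*(v)* Add a third coordinate that filters the first:
$$B=\begin{bmatrix}1&1&0\\ \varepsilon-1&\varepsilon&0\\-2&0&2\end{bmatrix},\qquad c=\tfrac18 .$$
Then $\|B\|\le4$, and all holds are at most $1/4$. The eigenvalues of $A_h$ are $2$ and the pair $\lambda,\bar\lambda$ from (iii). By (11), the design is admissible with $\eta=\varepsilon/2$.

The eigenvector for $2$ is the third coordinate vector. The invariant plane of $\lambda,\bar\lambda$ is
$$(4-2\varepsilon)u_1+2hu_2=(4-2\varepsilon-h)u_3 .$$
On this plane and on the third axis, $|u_1|\le|u_2|+|u_3|$, and hence
$$\|u\|^2\le3(u_2^2+u_3^2). \tag{15}$$

A hold of length $\tau$ multiplies the component on the axis by $1-2\tau$. It multiplies the complex modulus of the component in the plane by at least $1-\tau$. Each nonzero block of $Ag(t_k)$ therefore stays on the axis or approaches the plane in direction. By (15),
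$$\liminf_{k\to\infty}\frac{\|Fg(t_k)\|}{\|Ag(t_k)\|}\ge\frac1{\sqrt3}.$$
Now (9) gives $R\le12\sqrt3$, so $R/\eta\le42/\varepsilon$. ∎

**Remark 2.** Without sampling, the gain (10) yields $\ddot x+(\varepsilon+h)\dot x+hx=0$, the Hessian-damped momentum equation of [9]. It uses one known direction for each uncertain one. Theorem 2 shows that sharing fewer known directions cannot lower the exponent at all when the uncertain directions have a common ratio $\kappa$, with $n$ fixed and $\gamma$ bounded below.

## IV. EXAMPLES

The values in this section follow from the theorems and do not come from simulation.

Consider first the polytope
$$\mathrm{co}\{I_n,\ \operatorname{diag}(\kappa I_r,I_{n-r})\},\qquad 1\le r\le n .$$
Here $\bar\kappa=\kappa$. The median ratio is $\kappa$ if $r>n/2$ and $1$ otherwise. For fixed $n$ and $\kappa\to\infty$, Theorems 1–3 give the following orders for the optimal cost.

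| Admissible designs | $r\le n/3$ | $n/3<r\le n/2$ | $r>n/2$ |
|---|---|---|---|
| Symmetric gain | $\kappa$ | $\kappa$ | $\kappa$ |
| LMI designs of [1] | $\kappa$ | $\kappa$ | at least $\kappa$ |
| Any gain, $\sigma\le1/2$ | $\sqrt\kappa$ | between $\sqrt\kappa$ and $\sqrt\kappa\ln\kappa$ | $\kappa$ |

The last row is unchanged if $1/2$ is replaced by any larger constant below one. For $n=2$ and $r=1$, the optimal certified cost lies between the orders $\kappa^{3/4}$ and $\kappa^{3/4}\ln\kappa$. A common Lyapunov matrix, a Hessian-dependent one, and decay alone with $\sigma\le1/2$ thus give the three exact exponents $1$, $3/4$ and $1/2$. Every Hessian here is diagonal, so the advantage of the full gain does not require coupling in the Hessian.

The constants have not been optimized. For $n=3$, $r=1$ and $\kappa=10^6$, every symmetric gain costs at least $10^6$, and every LMI design costs more than $1.1\times10^5$. The design of Theorem 3(v) costs at most $4.2\times10^4$.

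Next, take the family simulated in [1], with $n=2$ and vertices $(1\pm\bar\sigma)H_0$. Then $r=n$ and $\kappa_{\rm med}=\kappa=(1+\bar\sigma)/(1-\bar\sigma)$, and Assumption 1 holds for $\bar\sigma\ge0.6$. The optimal certified cost has order $\kappa$, whereas every LMI design costs at least $\kappa^{3/2}/6$. As $\bar\sigma\to1$, part of the growth in communication is therefore caused by the common matrix $P$.

Finally, known directions can be supplied in software. Append $2n$ virtual inputs $\nu$ and add $\frac12\|\nu\|^2$ to the output, which amounts to a dynamic compensator. The enlarged polytope has the same $\kappa$ and $\bar\kappa$, and its uncertainty rank is at most one third of its dimension. Theorem 3(v) then gives cost at most $42\sqrt{\bar\kappa}$ for every polytope of Section II. An LMI design for the enlarged map still costs at least $\kappa/(9n)$.

## V. CONCLUSION

For the average system, the co-design of [1] has cost at least linear in the curvature ratio. On two-vertex polytopes with uncertainty rank at most $n/2$, a nonsymmetric gain and a trigger of the same form reduce the cost to its square root. A logarithmic factor remains, and it is removed when the rank is at most $n/3$. In fixed dimension, and for thresholds at most a fixed constant below one, neither the square root nor the rank $n/2$ can be improved.

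The accelerated designs use exact knowledge of the curvature on a subspace. They improve the long-run transmission rate, and no improvement in overshoot or minimum inter-event time is claimed. The remaining logarithms, the dependence of $c_n$ on $n$, the certified exponent for low-rank uncertainty with $n\ge3$, and the transfer to the dithered loop are left open.

## REFERENCES

[1] R. Luo, P. H. S. Coutinho, V. H. P. Rodrigues, T. R. Oliveira, and M. Krstic, "Towards co-designed event-triggered extremum seeking," arXiv:2608.10246, 2026.

[2] M. Krstić and H. H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, 2000.

[3] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[4] V. H. P. Rodrigues, T. R. Oliveira, L. Hsu, M. Diagne, and M. Krstić, "Event-triggered and periodic event-triggered extremum seeking control," *Automatica*, vol. 174, 2025.

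[5] V. H. P. Rodrigues, T. R. Oliveira, M. Krstic, and P. Tabuada, "Event-triggered Newton extremum seeking for multivariable optimization," arXiv:2601.14416, 2026.

[6] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and Z.-P. Jiang, "Robust event-triggered extremum seeking: A small gain paradigm," arXiv:2612.06890, 2026.

[7] E. F. T. Silva, P. H. S. Coutinho, T. R. Oliveira, M. Krstić, and S. Tarbouriech, "Multivariable gradient-based extremum seeking control with saturation constraints," arXiv:2511.00208, 2025.

[8] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, 1964.

[9] F. Alvarez, H. Attouch, J. Bolte, and P. Redont, "A second-order gradient-like dissipative dynamical system with Hessian-driven damping," *J. Math. Pures Appl.*, vol. 81, 2002.

[10] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu, "Accelerating Gaussian diffusions," *Ann. Appl. Probab.*, vol. 3, 1993.

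[11] M. Vaquero and J. Cortés, "Convergence-rate-matching discretization of accelerated optimization flows through opportunistic state-triggered control," *NeurIPS*, 2019.

[12] P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[13] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," arXiv:2305.06593, 2023.

[14] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[15] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, "On lower and upper bounds in smooth and strongly convex optimization," *J. Mach. Learn. Res.*, vol. 17, 2016.

[16] G. de A. Gleizer and M. Mazo Jr., "Computing the sampling performance of event-triggered control," arXiv:2103.00919, 2021.

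[17] L. Alsedà, J. Llibre, and M. Misiurewicz, *Combinatorial Dynamics and Entropy in Dimension One*, 2nd ed. World Scientific, 2000.

[18] E. Vesentini, "On the subharmonicity of the spectral radius," *Boll. Un. Mat. Ital.*, 1968.

[19] A. Ostrowski, "Recherches sur la méthode de Graeffe et les zéros des polynomes et des séries de Laurent," *Acta Math.*, vol. 72, 1940.

[20] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust Nonlinear Control*, vol. 4, 1994.
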